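# Social System Inference from Steady-State Opinions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mao, Hovakimyan, Abdelzaher and Theodorou infer a social network with confirmation bias and novelty bias from a trajectory of opinions, recorded while an information source takes extremal positions. This paper asks what can be inferred when no trajectory is available and only the steady states produced by one source are observed. In a linear model these steady states amount to $2n$ numbers for $n$ individuals. We show that, with the two biases, they determine the whole weighted network and every bias parameter. As the source sweeps the opinion scale, it overtakes each individual exactly once. If these crossings are $g$-separated and novelty bias does not reverse social influence, then $g^{-C}\phi^{-2}\ln(1/\delta)$ noisy observations give accuracy $\phi$ with confidence $1-\delta$, in polynomial time. No sparsity or connectivity is assumed, and random subconscious biases make $1/g$ polynomial in $n$. We also prove that the sweep is necessary: a source that stays outside the range of public opinion can need exponentially many observations.

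## I. Introduction

Recovering who influences whom from observed opinions is a basic problem in the study of social networks. Cognitive biases complicate it, since they make influence depend on the opinions themselves.

Mao, Hovakimyan, Abdelzaher and Theodorou [1] add two such biases to the Friedkin–Johnsen model [2]. The weight that an individual gives to an information source decreases with its distance from her own opinion (confirmation bias). It increases with its distance from her neighbors' mean opinion (novelty bias). Both distances are absolute values. The inference procedure of [1] removes the absolute values by having the source express $-1$ and then $+1$, and it regresses each observation on the previous one. Mao and Akyol [3] also place the source at an end of the opinion scale, in a noise-free setting. Both methods need consecutive observations to be exactly one synchronous update apart.

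Wai, Scaglione and Leshem [4] observe that the timing of social interactions is rarely known, and they use steady states instead. They recover sparse networks by means of many stubborn agents with known audiences. Ravazzi, Tempo and Dabbene [5] recover sparse networks from initial and final opinions on multiple topics. Linear models need such rich experiments: with one source and one topic, the steady state is an affine function of the source's opinion and is described by $2n$ numbers. For models with confirmation bias, steady states have been studied in the forward direction, by contraction arguments [6] and by enumerating sign patterns [7].

This raises a question that, to our knowledge, has not been asked. *Do the steady states produced by a single source, on a single topic, determine the social system of [1]?* We show that they do, and that the information comes from the absolute values that extremal opinions remove. Our contributions are the following.

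- We prove that the steady-state curve determines all weights and all bias parameters, with a Lipschitz constant that is polynomial in the inverse spacing of its crossing points.
- We give a polynomial-time inference procedure that needs no knowledge of the update order. For random subconscious biases its sample complexity is polynomial in $n$, on dense and sparse networks alike.
- We prove lower bounds which show that, in the worst case, polynomial sample complexity requires $\Omega(n)$ distinct moderate opinions.

Several of the ideas have precedents. Corners of an input–output map are used to reconstruct ReLU networks in [8], and analytic continuation is used to identify sigmoidal networks in [9]. Alessandrini and Vessella [10] obtain Lipschitz stability from quantitative unique continuation in the conductivity problem, where the constant must grow exponentially [11]. The main work here is to keep that constant polynomial. Our lower bounds use the two-point method, as [12] does for underactuated linear systems.

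Section II sets up the model and three problems, Sections III–V solve them, and Section VI concludes. Proofs are in the appendices.

## II. Preliminaries

### A. Notation

We write $e_j$ for the coordinate vectors and $\mathbf 1$ for the all-ones vector. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm, and $\|\cdot\|_1$ is the $\ell_1$ norm. Absolute values of vectors and matrices, and inequalities between them, are entrywise.

We fix $\gamma\in(0,1/8]$. The letters $C,c$ denote positive constants that depend only on $\gamma$ and may change from line to line. In particular, they do not depend on $n\ge2$.

### B. Social Network Model

We use the model of [1] with one source, whose opinion is $h\in[-1,1]$. Individual $i$ has opinion $x_i$, subconscious bias $s_i$, confirmation parameter $\epsilon_i$, novelty parameter $\eta_i$ and influence weights $w_i=(w_{ij})_j$. Put $d_i=w_i^\top\mathbf 1$ and $\bar x_i=w_i^\top x/d_i$. When she updates, her opinion becomes

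$$f_i(x,h)=(1-d_i-c_i)s_i+w_i^\top x+c_ih,\qquad c_i=\epsilon_i(2-|x_i-h|)+\eta_i|\bar x_i-h|,\tag{1}$$

plus a disturbance of size at most $\chi$. The small correction for process noise that [1] makes to the weight of $s_i$ is counted as part of this disturbance.

**Assumption 1.** For every $i$:

1. $w_i\ge0$, $w_{ii}=0$, $|s_i|\le1$, $\epsilon_i\ge\gamma$ and $\eta_i\ge0$;
2. $d_i+2\epsilon_i+2\eta_i\le1-\gamma$;
3. $(1+|s_i|)\eta_i\le d_i$.

**Remark 1.** Assumption 1 is in force throughout. Item 2 keeps the weight of $s_i$ at least $\gamma$ in every state; [1] requires this weight to be nonnegative. Item 3 says that the two system matrices of [1] have no negative entries, so novelty bias may weaken a neighbor's influence but not reverse it. Self-weights are excluded, as in [3]. Steady states do not determine them even in linear models [4].

Let $\lambda_i=\eta_i/d_i$, with $\lambda_i=0$ and no novelty term if $d_i=0$. Let $\beta_i=1-d_i-2\epsilon_i$. In the coordinates $z=x-h\mathbf 1$, the equation $x=f(x,h)$ reads

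$$z_i=w_i^\top z+(s_i-h)\alpha_i(z),\qquad \alpha_i(z)=\beta_i+\epsilon_i|z_i|-\lambda_i|w_i^\top z|.\tag{2}$$

The following lemma is proved in Appendix B.

**Lemma 1.** The map $f(\cdot,h)$ is a $(1-\gamma)$-contraction, and its fixed point $x^*(h)$ lies in $[-1,1]^n$. For $z(h)=x^*(h)-h\mathbf 1$ and $h<\tilde h$,

$$\tfrac{\gamma}{2}(\tilde h-h)\le z_i(h)-z_i(\tilde h)\le\tfrac1\gamma(\tilde h-h).\tag{3}$$

Since $z(-1)\ge0\ge z(1)$, each $z_j$ has exactly one zero $h_j$. This is where the source overtakes individual $j$. If $\eta_l>0$, then $w_l^\top z$ also has exactly one zero, denoted by $\bar h_l$.

**Definition 1.** The system is *$g$-separated* if, for every $j$, the window $(h_j-g,h_j+g)$ lies in $[-1,1]$, contains no $h_l$ with $l\ne j$, and contains no $\bar h_l$ with $\eta_l>0$.

The points $\bar h_l$ may coincide with one another. Separation implies $n\le2/g$, and it is preserved when $g$ decreases.

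### C. Inference Objectives

The observer records $y(1),\dots,y(T)\in[-1,1]^n$. Observation $y(k)$ is taken after the source has held an opinion $h(k)$ for some time. We assume only that

$$\big\|\mathbf E[\,y(k)\mid h(k)\text{ and all earlier data}\,]-x^*(h(k))\big\|\le\bar e.\tag{4}$$

Thus the noise law is unknown, may vary in time, and may be correlated across individuals. Yes-or-no answers are allowed.

**Remark 2 (Dwell time).** Call a period in which everyone updates at least once a *round*. Suppose all deviations from $x^*(h)$ are at most $\chi/\gamma+b$, with $b\ge0$. By Lemma 1, an individual who updates then has deviation at most $\chi/\gamma+(1-\gamma)b$. Hence, for conditionally centered observation noise, a dwell time of $N$ rounds gives (4) with $\bar e=2(1-\gamma)^N+\chi/\gamma$, whatever the update order.

For $\phi,\delta\in(0,1/6]$, an estimate $(\breve W,\breve s,\breve\epsilon,\breve\eta)$ is *$(\phi,\delta)$-PAC* if, with probability at least $1-\delta$,

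$$\max_i\big(\|\breve w_i-w_i\|_1+|\breve s_i-s_i|+|\breve\epsilon_i-\epsilon_i|+|\breve\eta_i-\eta_i|\big)\le\phi.\tag{5}$$

### D. Problem Formulation

**Problem 1.** Decide whether the curve $x^*(\cdot)$ determines the system, and how stably.

**Problem 2.** Find a $(\phi,\delta)$-PAC procedure under (4) and bound its sample complexity.

**Problem 3.** Determine which opinions the source has to express.

## III. Problem 1: Identifiability

### A. Separation of the Crossings

Separation is typical, as the next proposition shows. Its proof is in Appendix C.

**Proposition 1.** Fix $W,\epsilon,\eta$ with $2\eta_l\le d_l$ for all $l$, and let $\nu\in(0,1]$. Suppose that every $l$ with $\eta_l>0$ has two neighbors with weights at least $\nu d_l$. Let $s_1,\dots,s_n$ be independent, with densities on $[-1,1]$ bounded by $\kappa$. Then the system fails to be $g$-separated with probability at most $C(\kappa n/\nu)^2g$.

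### B. Stability

Fix an individual $i$ and drop the index $i$ from her parameters $w,s,\epsilon,\lambda,d,\beta$. Let $t_j$ be the sign of $w^\top z$ on the $j$th window, with $t_j=1$ if $\lambda=0$.

A *candidate* for individual $i$ consists of signs $\breve t_1,\dots,\breve t_n\in\{\pm1\}$ and parameters satisfying

$$\begin{gathered}\breve w\ge0,\quad e_i^\top\breve w=0,\quad|\breve s|\le1,\quad\breve\epsilon\ge\gamma,\\ 0\le\breve\lambda(1+|\breve s|)\le1,\quad(1+2\breve\lambda)\breve d+2\breve\epsilon\le1-\gamma,\end{gathered}\tag{6}$$

where $\breve d=\breve w^\top\mathbf 1$. Put $\breve\beta=1-\breve d-2\breve\epsilon$ and $\breve\eta=\breve\lambda\breve d$. The candidate's residual on the $j$th window, along the true curve $z=z(h)$, is

$$R_j(h)=z_i-\breve w^\top z-(\breve s-h)\big(\breve\beta+\breve\epsilon|z_i|-\breve\lambda\breve t_j\,\breve w^\top z\big).\tag{7}$$

Its error is

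$$\Delta=\|w-\breve w\|_1+|s-\breve s|+|\epsilon-\breve\epsilon|+d\max_j|\lambda t_j-\breve\lambda\breve t_j|.$$

Note that $|\eta-\breve\eta|\le d|\lambda-\breve\lambda|+|d-\breve d|\le\Delta$. Our main estimate is proved in Appendix D.

**Theorem 1.** Let the system be $g$-separated with $g\le\gamma/2$. Every candidate satisfies

$$\Delta\le g^{-C}\rho,\qquad\text{where }\ \rho=\max_j\ \sup_{|h-h_j|\le g/2}|R_j(h)|.$$

If two separated systems have the same curve, each row of one is a candidate for the other with $\rho=0$. This gives the following.

**Corollary 1.** Two separated systems with the same steady-state curve have the same $W,s,\epsilon,\eta$.

**Remark 3.** On the two sides of $h_j$ the curve follows two rational branches. Their difference is proportional to the network's response to a push on individual $j$ alone. The proof continues these $n$ responses analytically to $h=s_i$, where the bias terms of individual $i$ vanish from (2) and her weights can be read off. Continuation from an interval of length $g$ is only Hölder stable, with exponent of order $1/\ln(1/g)$. A polynomial bound still follows, because the constants in the read-off step depend on neither $n$ nor $g$.

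## IV. Problem 2: Inference Procedure

Algorithm 1 uses a mesh $\zeta=1/\lceil g^{-C_0}\rceil$, where $C_0$ is sufficiently large in terms of $\gamma$.

> **Algorithm 1: Inference from one sweep**
>
> 1. The source passes through $\mathcal H=\zeta\mathbb Z\cap[-1,1]$ in increasing order. At each $h$, take $r=\lceil8(\phi\zeta)^{-2}\ln(6n/(\zeta\delta))\rceil$ observations. Let $\hat z(h)$ be their mean minus $h\mathbf 1$.
> 2. Let $\hat h_j$ minimize $|\hat z_j|$ on $\mathcal H$, and put $\mathcal H_j=\{h\in\mathcal H:|h-\hat h_j|\le3g/4\}$.
> 3. For each $i$, minimize $\max_j\max_{h\in\mathcal H_j}|\hat R_j(h)|$, where $\hat R_j$ is (7) with $\hat z$ in place of $z$. The minimum is over candidates with $(\breve s,\breve\lambda)\in\phi\zeta\,\mathbb Z^2$ whose signs $\breve t_j$ are nonincreasing in $\hat h_j$.
> 4. Output $(\breve w,\breve s,\breve\epsilon,\breve\lambda\breve d)$ for each $i$.

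For fixed $\breve s$, $\breve\lambda$ and signs, Step 3 is a linear program in $(\breve w,\breve\epsilon)$. There are at most $n+1$ sign patterns, so the running time is polynomial in $1/g$, $1/\phi$ and $\ln(1/\delta)$. The guarantee is proved in Appendix E.

**Theorem 2.** There is $C$ with the following property. If the system is $g$-separated with $g\le\gamma/2$, and $\bar e\le g^C\phi$, then Algorithm 1 is $(\phi,\delta)$-PAC and uses

$$T\le g^{-C}\phi^{-2}\ln(1/\delta)$$

observations.

Taking $g=c\delta(\nu/(\kappa n))^2$ in Proposition 1 gives the next result.

**Corollary 2.** In the setting of Proposition 1, put $Q=(\kappa n/(\nu\delta))^C$. If $\bar e\le\phi/Q$, then $Q\phi^{-2}$ observations achieve (5) with probability at least $1-2\delta$.

**Remark 4.** Degrees are unrestricted, so hubs and complete graphs are covered. An individual who weights two or more neighbors equally satisfies the condition of Proposition 1 with $\nu=1/n$. The condition $s_i\ne0$ needed in [1] does not appear. When $\chi\le\gamma g^C\phi/2$, Remark 2 shows that a dwell time of $O(\ln(1/(g\phi)))$ rounds per opinion suffices, and any longer dwell time also works.

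## V. Problem 3: Necessity of the Sweep

Let $n\ge4$, $g=1/(4n)$ and $a_j=-\frac12+jg$. Suppose that at each observation the individuals independently answer $\pm1$, with means equal to their steady-state opinions. Then $\bar e=0$. The following theorem is proved in Appendix F.

**Theorem 3.** Suppose a procedure chooses the source's opinions adaptively from a set $\mathcal H\subseteq[-1,1]$, uses $T$ observations, and is $(\phi,\delta)$-PAC for all $g$-separated systems.

1. In all cases, $T\ge(2g)^{-4}\phi^{-2}\ln\frac1{4\delta}$.
2. If $\mathcal H$ misses an interval $(a_j,a_{j+m})$ with $m\ge2$ and $1\le j\le n-1-m$, then
$$T\ge\Big(\frac{4n}{m}\Big)^{2m}\phi^{-2}\ln\frac1{4\delta}.$$

**Remark 5.** For $g=1/(4n)$, large $n$ and $\delta\le1/6$, Theorems 2 and 3 give the minimax sample complexity $n^{\Theta(1)}\phi^{-2}\ln(1/\delta)$.

The systems in the proof have all subconscious biases in $[-\frac12,\frac12]$. Taking $m=n-2$ shows that a source restricted to $|h|\ge\frac12$ needs at least $16^{n-2}$ observations.

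For fixed $\phi,\delta$ and large $n$, a bound $T\le n^A$ forces $\mathcal H$ to meet every interval $(a_j,a_{j+m})$ with $m=\lfloor A/2\rfloor+2$. So $\mathcal H$ must contain $\Omega(n)$ moderate opinions.

**Remark 6.** An inverse-polynomial bound on $\bar e$ is also necessary. For $m=2$, the two curves in Appendix F differ by less than $\phi g^2$ everywhere. If $\bar e\ge\phi g^2$ is allowed, the two systems can generate identical data.

## VI. Conclusion

In the model of [1], one slow sweep by one source reveals the weighted network and all bias parameters from polynomially many noisy steady states. Moderate opinions are essential for this.

The exponent in Theorem 2 depends on $\gamma$, and we have not matched it to the exponent $4$ in Theorem 3. The results use the absolute-value form of the biases. They do not cover novelty bias strong enough to reverse influence, an unknown observation offset, or random process noise of constant size. These cases remain open.

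## Appendix A: Auxiliary Lemmas

Let $\mathcal D$ and $\mathcal D'$ be the closed complex discs about $0$ with radii $1+\gamma$ and $1+\gamma/2$. Write $\|F\|_{\mathcal D}$ and $\|F\|_{\mathcal D'}$ for the suprema of $|F|$ on them.

For $\sigma,\tau\in[-1,1]^n$, let $J=J(h;\sigma,\tau)$ have $l$th row

$$\big(1-\lambda_l\tau_l(s_l-h)\big)w_l^\top+\epsilon_l\sigma_l(s_l-h)e_l^\top.\tag{8}$$

Let $\bar J$ have $l$th row $(1+(2+\gamma)\lambda_l)w_l^\top+(2+\gamma)\epsilon_le_l^\top$, and put $\bar G=(I-\bar J)^{-1}$.

**Lemma 2.**

(a) We have $\|\bar J\|\le1-\gamma/2$ and $\|\bar G\|\le2/\gamma$. The matrix $(I-J)^{-1}$ is analytic in $h$ near $\mathcal D$. On $\mathcal D$ we have $|J|\le\bar J$ and $|(I-J)^{-1}|\le\bar G$.

(b) For $h\in[-1,1]$, the off-diagonal entries of $J$ are nonnegative, $(I-J)^{-1}\ge I/2$, and $\|(I-J)^{-1}\|\le1/\gamma$. The same holds for principal submatrices of $J$. Each column of $(I-J)^{-1}$ has its largest entry on the diagonal.

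*Proof.* Part (a) follows from $|s_l-h|\le2+\gamma$, item 2 of Assumption 1, and the Neumann series.

In (b), item 3 gives the signs and item 2 gives $\|J\|\le1-\gamma$. Hence $I+J\ge0$ and
$$(I-J)^{-1}=\sum_{k\ge0}2^{-k-1}(I+J)^k\ge I/2.$$
The same argument applies to principal submatrices. Finally, if $v=(I-J)^{-1}e_j$, then $v_l=(Jv)_l\le(1-\gamma)\|v\|$ for $l\ne j$. ∎

The next lemma says that columns taken from *different* inverses are still uniformly independent.

**Lemma 3.** Let $J_1,\dots,J_n$ be any matrices of the form (8) with $h\in[-1,1]$, and let $v^j=(I-J_j)^{-1}e_j$. If $a\in\mathbb R^n$ and $a_i=0$, then

$$\|a\|_1\le\frac4\gamma\sum_{j\ne i}|a^\top v^j|.$$

*Proof.* Let $V$ be the matrix with columns $v^j$, with row and column $i$ deleted. It suffices to prove $\|V^{-1}\|\le4/\gamma$.

Take $u\in\mathbb R^n$ with $u_i=0$ and with positive and negative parts $u^\pm$. Put
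$$p^\pm=\sum_ju_j^\pm v^j,\qquad M=\max(\|p^+\|,\|p^-\|),\qquad b=\max_{l\ne i}|p_l^+-p_l^-|.$$
Since $v^j=e_j+J_jv^j$ and $v^j\ge0$, we have $|p^\pm-u^\pm|\le\bar Jp^\pm$.

For each $l$, one of $u_l^\pm$ vanishes, so one of $p_l^\pm$ is at most $(1-\gamma/2)M$. For $l=i$, both are. Hence $M\le(1-\gamma/2)M+b$, and therefore $\|u\|\le2M\le4b/\gamma$. This is the required bound. ∎

**Lemma 4.** Let $F$ be analytic near $\mathcal D$ with $\|F\|_{\mathcal D}\le M$. Suppose $|F|\le M_0$ on an interval in $[-1,1]$ with midpoint $a$ and length $\ell\le\gamma/4$. For every $\xi\in(0,1/2]$:

(a) $|F(h)|\le\xi M+\xi^{-C}M_0$ whenever $|h-a|\le2\ell$;

(b) $\|F\|_{\mathcal D'}\le\xi M+\ell^{-C\ln(1/\xi)}M_0$.

*Proof.* We may assume $0<M_0\le M$. For $\omega\in(0,1]$,

$$M_0^\omega M^{1-\omega}\le\xi M+\xi^{-1/\omega}M_0,\tag{9}$$

as one sees by considering whether $M_0\le\xi^{1/\omega}M$.

Apply the two-constants theorem [13, §4.3] in the disc $|h-a|<4\ell$ slit along the interval. It gives $|F|\le M_0^{\omega_0}M^{1-\omega_0}$ on $|h-a|\le2\ell$. Here $\omega_0>0$ is the minimum, over this smaller disc, of the harmonic measure of the slit. By scaling, $\omega_0$ is an absolute constant. With (9), this proves (a).

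For (b), put $r_1=1+\gamma$. The map $\varphi(h)=r_1(h-a)/(r_1^2-ah)$ sends $\mathcal D$ onto the closed unit disc and satisfies $|\varphi(h)|\ge|h-a|/3$. So the bound just obtained holds where $|\varphi|\le\ell/3$.

By compactness, there is $r_0\in[\frac12,1)$, depending only on $\gamma$, such that $|\varphi|\le r_0$ on $\mathcal D'$ for every $a\in[-1,1]$. Hadamard's three-circles theorem for $F\circ\varphi^{-1}$ gives
$$\|F\|_{\mathcal D'}\le M_0^\omega M^{1-\omega},\qquad\omega=\omega_0\frac{\ln(1/r_0)}{\ln(3/\ell)}.$$
Now use (9). ∎

## Appendix B: Proof of Lemma 1

The Lipschitz constant of $f_i(\cdot,h)$ is at most $d_i+|h-s_i|(\epsilon_i+\eta_i)\le1-\gamma$. On $[-1,1]^n$, formula (1) is a convex combination in which $s_i$ has weight $\alpha_i\in[\gamma,1]$. This proves the first assertion.

Let $z,\tilde z$ solve (2) for $(s,h)$ and $(\tilde s,\tilde h)$, with all other parameters equal. Every difference $|u|-|\tilde u|$ equals $\theta(u-\tilde u)$ for some $\theta\in[-1,1]$. Subtracting the two equations therefore gives

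$$(I-J)(z-\tilde z)=\operatorname{diag}(\alpha(\tilde z))\big[s-\tilde s+(\tilde h-h)\mathbf 1\big]\tag{10}$$

for some $J$ of the form (8). With $s=\tilde s$, Lemma 2(b) yields (3). ∎

## Appendix C: Proof of Proposition 1

We may assume $g\le1$. Fix $j$. Let $p$ be either $e_l$ with $l\ne j$, or $w_l/d_l$ with $\eta_l>0$. Then $p$ is a probability vector, and $p_m\ge\nu$ for some $m\ne j$.

Suppose the zero of $p^\top z$ is within $g$ of $h_j$. By (3), some point $h$ of a fixed net of $O(1/g)$ points satisfies

$$|z_j(h)|\le2g/\gamma,\qquad|p^\top z(h)|\le2g/\gamma.\tag{11}$$

Fix a net point $h$ and all coordinates of $s$ except $s_j,s_m$. Take two values $s,\tilde s$ that satisfy (11), and let $u=z-\tilde z$. The right side of (10) vanishes outside $\{j,m\}$. Solving those rows by Lemma 2(b) gives
$$u=u_ja+u_mb,\qquad a,b\ge0,\quad b_m=1,\quad\|a\|,\|b\|\le1/\gamma.$$
Hence $\nu|u_m|\le|p^\top u|+|u_j|/\gamma\le Cg$, and so $\|u\|\le Cg/\nu$. By (10), $\|s-\tilde s\|\le Cg/\nu$.

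The pairs $(s_j,s_m)$ that satisfy (11) thus lie in a square of side $Cg/\nu$, which has probability at most $C(\kappa g/\nu)^2$. Summing over the net and over at most $2n^2$ pairs $(j,p)$ gives $C(\kappa n/\nu)^2g$.

Finally, if $h_j$ is within $g$ of $\pm1$, then $|z_j(\pm1)|\le g/\gamma$. By (10), $z_j(\pm1)$ increases in $s_j$ with slope at least $\gamma/2$. These events have total probability at most $Cn\kappa g$, which is absorbed because $\kappa\ge1/2$. ∎

## Appendix D: Proof of Theorem 1

**Step 1: The two branches at a crossing.** On the $j$th window, the signs
$$\sigma^j_l=\operatorname{sgn}z_l\quad(l\ne j),\qquad\tau^j_l=\operatorname{sgn}(w_l^\top z)\quad(\eta_l>0)$$
are constant. Put $\sigma^j_j=0$, and put $\tau_l^j=1$ if $\eta_l=0$. Define

$$J_j(h)=J(h;\sigma^j,\tau^j),\qquad v^j(h)=(I-J_j)^{-1}e_j,\qquad\mu_j(h)=\epsilon_j(s_j-h).$$

Let $q(h)$ have entries $(s_l-h)\beta_l$. Suppressing the dependence on $j$, set

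$$z^\pm(h)=(I-J_j\mp\mu_je_je_j^\top)^{-1}q.$$

By Lemma 2(a), these functions are analytic and bounded by $C$ on $\mathcal D$. By (2), $z=z^+$ on $(h_j-g,h_j]$ and $z=z^-$ on $[h_j,h_j+g)$. Since $(I-J_j)z^\pm=q\pm\mu_jz_j^\pm e_j$,

$$z^+-z^-=\mu_j\pi_jv^j,\qquad\pi_j=z_j^++z_j^-.\tag{12}$$

Coordinate $j$ of (12) gives $2z_j^-=\pi_j(1-\mu_jv_j^j)$. With (3), this implies

$$|\pi_j(h)|\ge c\,(h-h_j)\qquad\text{for }h\in[h_j,h_j+g).\tag{13}$$

**Step 2: The branches of the residual.** Write $\mu=\epsilon(s-h)$, $\breve\mu=\breve\epsilon(\breve s-h)$ and $L=(s-h)\beta-(\breve s-h)\breve\beta$. Substitute (2) for the first term of (7). On the $j$th window this gives

$$R_j=K_j^\top z+L+\mathbb 1_{j=i}(\mu-\breve\mu)|z_i|,\tag{14}$$

where

$$\begin{aligned}K_j&=\big(1-\lambda t_j(s-h)\big)w-\big(1-\breve\lambda\breve t_j(\breve s-h)\big)\breve w+\sigma_i^j(\mu-\breve\mu)e_i\\&=\big(1-\breve\lambda\breve t_j(\breve s-h)\big)(w-\breve w)+\breve\lambda\breve t_j(\breve s-s)w\\&\qquad+(\breve\lambda\breve t_j-\lambda t_j)(s-h)w+\sigma_i^j(\mu-\breve\mu)e_i.\end{aligned}\tag{15}$$

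On $\mathcal D$ we have $|L|+|\mu-\breve\mu|\le C\Delta$. We also have $|K_j|\le\bar K$, where

$$\bar K=4|w-\breve w|+\Big(|s-\breve s|+3\max_j|\lambda t_j-\breve\lambda\breve t_j|\Big)w+\big(|s-\breve s|+3|\epsilon-\breve\epsilon|\big)e_i.$$

The vector $\bar K$ does not depend on $j$, and $\|\bar K\|_1\le C\Delta$.

Define the analytic functions

$$R_j^\pm=K_j^\top z^\pm+L\pm\mathbb 1_{j=i}(\mu-\breve\mu)z_i^\pm,\qquad F_j=K_j^\top v^j,\qquad B=\mu(1+F_i)-\breve\mu.$$

Within the window, $R_j=R_j^+$ to the left of $h_j$ and $R_j=R_j^-$ to the right. By (12),

$$R_j^+-R_j^-=\pi_j\mu_jF_j\quad(j\ne i),\qquad R_i^+-R_i^-=\pi_iB.\tag{16}$$

Moreover,

$$\|R_j^\pm\|_{\mathcal D}+\|B\|_{\mathcal D}\le C\Delta,\qquad\sum_j\|F_j\|_{\mathcal D}\le\bar K^\top\bar G\mathbf 1\le C\Delta.\tag{17}$$

It is essential that the last sum carries no factor $n$.

**Step 3: Continuation.** Let $\xi,\xi_1\in(0,1/2]$. Apply Lemma 4(a) to $R_j^+$, which is bounded by $\rho$ on $[h_j-g/2,h_j]$. Since $|R_j^-|\le\rho$ on $[h_j,h_j+g/2]$, we obtain

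$$|R_j^+-R_j^-|\le C(\xi_1\Delta+\xi_1^{-C}\rho)\qquad\text{on }[h_j,h_j+g/2].$$

One of the intervals $h_j+[g/8,g/4]$ and $h_j+[3g/8,g/2]$ is at distance at least $g/16$ from $s_j$. On that interval $|\mu_j|\ge cg$, and $|\pi_j|\ge cg$ by (13). By (16), each of the functions $B$ and $F_j$ $(j\ne i)$ is therefore bounded by $Cg^{-2}(\xi_1\Delta+\xi_1^{-C}\rho)$ on some interval of length $g/8$. Put

$$E=\|B\|_{\mathcal D'}+\sum_{j\ne i}\|F_j\|_{\mathcal D'}+\max_j\|R_j^+\|_{\mathcal D'}.$$

Apply Lemma 4(b) with $\ell=g/8$ to each function in $E$, taking $M$ to be its own supremum on $\mathcal D$. By (17) and $n\le2/g$,

$$E\le C\xi\Delta+g^{-C\ln(1/\xi)}\big(\xi_1\Delta+\xi_1^{-C}\rho\big).\tag{18}$$

**Step 4: Reading off the parameters.** We show that $\Delta\le CE$.

*Subconscious bias.* Row $i$ of $(I-J_i)v^i=e_i$ reads $v_i^i-(1-\lambda t_i(s-h))w^\top v^i=1$. By (15) and Lemma 2(b),

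$$1+F_i(\breve s)=v_i^i(\breve s)-\breve w^\top v^i(\breve s)\ge(1-\breve d)\,v_i^i(\breve s)\ge\gamma/2.$$

Since $B(\breve s)=\epsilon(s-\breve s)(1+F_i(\breve s))$, we get $|s-\breve s|\le2E/\gamma^2$.

*Weights.* At $h=s$,

$$K_j(s)=w-\breve w+(\breve s-s)\big(\breve\lambda\breve t_j\breve w-\sigma_i^j\breve\epsilon e_i\big).$$

Consequently,

$$\sum_{j\ne i}|(w-\breve w)^\top v^j(s)|\le E+|s-\breve s|\,(\breve w+e_i)^\top\bar G\mathbf 1\le CE.$$

Lemma 3 gives $\|w-\breve w\|_1\le CE$. The formula for $K_i(s)$ then gives $|F_i(s)|\le CE$.

*Confirmation bias.* We have $B'(s)=\breve\epsilon-\epsilon(1+F_i(s))$. Cauchy's estimate gives $|B'(s)|\le2E/\gamma$. Hence $|\epsilon-\breve\epsilon|\le CE$.

*Novelty bias.* By (15) and the three bounds just proved,

$$\big|R_j^+-(\breve\lambda\breve t_j-\lambda t_j)(s-h)\,w^\top z^+\big|\le CE\qquad\text{on }\mathcal D'.$$

On the boundary of $\mathcal D'$ we have $|s-h|\ge\gamma/2$. The maximum principle therefore gives
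$$|\breve\lambda\breve t_j-\lambda t_j|\;\|w^\top z^+\|_{\mathcal D'}\le CE.$$
By (3), the derivative of $w^\top z^+$ at $h_j-g/2$ is at most $-\gamma d/2$. Cauchy's estimate gives $\|w^\top z^+\|_{\mathcal D'}\ge\gamma^2d/4$. Thus $d\,|\breve\lambda\breve t_j-\lambda t_j|\le CE$ for every $j$.

**Step 5: Absorption.** Insert (18) into $\Delta\le CE$. First choose $\xi$, depending only on $\gamma$, so that the first term contributes at most $\Delta/4$. Then choose $\xi_1=g^{C'}$, with $C'$ depending only on $\gamma$, so that the term containing $\xi_1\Delta$ contributes at most $\Delta/4$. What remains is $\Delta\le\Delta/2+g^{-C}\rho$, which proves the theorem. ∎

## Appendix E: Proof of Theorem 2

Take $C$ large enough that $\bar e\le\phi\zeta/2$. The Azuma–Hoeffding inequality gives

$$\mathbf P\big(|\hat z_l(h)-z_l(h)|>\phi\zeta\big)\le2e^{-r(\phi\zeta)^2/8}.$$

Since $|\mathcal H|\le3/\zeta$, with probability at least $1-\delta$ we have $\|\hat z-z\|\le\phi\zeta$ on all of $\mathcal H$. We work on this event.

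By (3), $|z_j(\hat h_j)|\le\zeta/\gamma+2\phi\zeta$. Hence $|\hat h_j-h_j|\le C\zeta\le g/8$ when $C_0$ is large. So the $\hat h_j$ are ordered as the $h_j$ are. Also, $\mathcal H_j$ lies in the $j$th window and contains all grid points within $g/2$ of $h_j$.

The true signs $t_j$ are nonincreasing in $h_j$, by (3). Take the true parameters and signs of individual $i$, and round $s$ and $\lambda$ toward zero in $\phi\zeta\,\mathbb Z$. The result is feasible in Step 3 and has $|R_j|\le C\phi\zeta$ on each window. Every candidate satisfies $|\hat R_j-R_j|\le2\phi\zeta$ on $\mathcal H_j$. The minimizer therefore has $|R_j|\le C\phi\zeta$ on $\mathcal H_j$.

The coefficients in (14) are affine in $h$ and have $\ell_1$ norm at most $C\Delta$ on $[-1,1]$. With (3), this makes $R_j$ Lipschitz on its window with constant $C\Delta$. Thus $\rho\le C\zeta(\phi+\Delta)$, and Theorem 1 gives
$$\Delta\le g^{-C}\zeta(\phi+\Delta),$$
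where this $C$ does not depend on $C_0$.

Choose $C_0$ so that $g^{-C}\zeta\le1/3$. Then $\Delta\le\phi/2$ for every $i$. Since $|\eta-\breve\eta|\le\Delta$, (5) follows. Finally, $T=r|\mathcal H|$ satisfies the stated bound. ∎

## Appendix F: Proof of Theorem 3

**Construction.** Give everyone $\epsilon_l=1/8$ and $\eta_l=0$. For $l<n$, let $w_l=0$ and $s_l=a_l\in(-\frac12,-\frac14)$. By (2),

$$z_l(h)=\psi(a_l-h),\qquad\psi(t)=\frac{6t}{8-|t|},$$

so $h_l=a_l$. Let $s_n=\frac12$. We define two systems by giving individual $n$ the weights

$$w^\pm_{j+k}=\frac14\,2^{-m}\binom mk\big(1\pm6\phi(-1)^k\big),\qquad0\le k\le m,$$

with all her other weights zero. Both systems have $d_n=1/4$ and satisfy Assumption 1. Also $\|w^+-w^-\|_1=3\phi$.

The point $h_n$ is the zero of the decreasing function $(w^\pm)^\top z(h)+\frac12(\frac12-h)$. Since $|\psi(t)|\le|t|$ for $|t|\le2$, this function is positive at $0$. It is negative at $\frac12$. Hence $h_n\in(0,\frac12)$, and both systems are $g$-separated.

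**The two curves are close.** They differ only in coordinate $n$. We have

$$(w^+-w^-)^\top z(h)=3\phi\,2^{-m}\sum_{k=0}^m(-1)^k\binom mk\psi(a_j+kg-h).$$

For $0<|t|\le2$,
$$|\psi^{(m)}(t)|=48\,m!\,(8-|t|)^{-m-1}\le8\,m!\,6^{-m}.$$
If $h\notin(a_j,a_{j+m})$, all arguments of $\psi$ in the sum lie on one side of $0$. The sum is an $m$th difference with step $g$, so

$$|(w^+-w^-)^\top z(h)|\le24\phi\,(mg/12)^m.\tag{19}$$

For $m=2$, (19) holds for every $h$, because $\psi'$ is continuous at $0$ and $\psi''$ is bounded as above.

Since $\epsilon_n|s_n-h|\le1/4$, equation (2) shows that the two values of $x_n^*(h)$ differ by at most $32\phi(mg/12)^m$ wherever (19) holds.

**Testing.** Individual $n$ puts weight at least $1/2$ on $s_n=1/2$, so $|x_n^*|\le3/4$. The Kullback–Leibler divergence between $\pm1$ variables with means $a$ and $b$ is at most $(a-b)^2/(1-b^2)$. Each observation therefore contributes at most

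$$\tfrac{16}{7}\cdot32^2\phi^2(mg/12)^{2m}\le\phi^2(mg)^{2m}.$$

By the chain rule, the divergence $D$ between the two adaptive experiments is at most $T\phi^2(mg)^{2m}$.

Since $3\phi>2\phi$, a $(\phi,\delta)$-PAC procedure yields a test whose two error probabilities sum to at most $2\delta$. The Bretagnolle–Huber inequality [14, Ch. 2] states that this sum is at least $\frac12e^{-D}$. Hence
$$T\ge(mg)^{-2m}\phi^{-2}\ln\frac1{4\delta}.$$
This proves item 2, and the case $m=2$, $j=1$ proves item 1. ∎
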